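# THE COST OF TUNING PPO: ANY NONDECREASING LEARNING CURVES ARE POSSIBLE

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning over $M$ hyperparameter configurations can multiply the sample complexity of online reinforcement learning (RL) by $M$. The known proof uses agents invented for the purpose. We ask whether the configurations of a standard algorithm are more closely related to each other, and show that they need not be.

Take any finite grid of actor learning rates, critic learning rates, GAE parameters and discounts for tabular PPO with one update per episode. Assign to each configuration any continuous nondecreasing curve starting at zero. We construct a single MDP on which every configuration follows its assigned curve, to any accuracy and with high probability. The construction uses sampled episodes and arbitrarily small actor steps. It shows that the worst-case tuning overhead of PPO is $M$, with leading constant one, on every grid. When the actor learning rate ranges over an interval, the overhead is unbounded, even if nothing else is tuned and the tuner may use restarts, schedules and checkpoint copying.

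## 1 Introduction

The *hyperparameters* of an RL algorithm turn one update rule into a family of agents. Hyperparameter optimization (HPO) searches this family, and in online RL every trial consumes episodes. *The Cost of Hyperparameter Tuning in Online Reinforcement Learning* (Anonymous, 2027) proves that searching $M$ agents can cost about $M/2$ times as much as training the best one. For a grid over $m$ hyperparameters, this factor is exponential in $m$. That paper then charges a factor $M$ when comparing variants of PPO.

The agents in its lower bound are unlike those in its experiments. Each one idles for a fixed time and then plays a hard-coded action. PPO configurations all start from the same policy and apply the same rule. With small steps, tripling both learning rates appears merely to run the same mean dynamics three times faster. One might therefore expect a few configurations to represent the whole grid. This leads to our question:

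*Which collections of learning curves can the configurations of PPO produce in a single environment?*

We show that every collection of nondecreasing curves can be approximated (Theorem 3.2). The construction settles two further questions:

- Is the factor $M$ necessary for PPO itself? In the worst case it is, on every grid (Theorem 3.4).
- Does the number of hyperparameters bound the cost of tuning? It does not: one continuous hyperparameter can be arbitrarily expensive (Corollary 3.6).

All proofs are in the appendix.

## 2 Related work

The closest result is Theorem 3.6 of Anonymous (2027), which chooses both the agents and the environments. Here the agents are given and only the environment is chosen. We reuse that paper's argument of counting fully trained agents. Online model selection (Agarwal et al., 2017; Marinov & Zimmert, 2021; Dann et al., 2024) treats general base learners or policy classes. Its lower bounds likewise choose them adversarially.

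Empirical studies often find benign hyperparameter landscapes (Pushak & Hoos, 2018; Eimer et al., 2023), with exceptions (Becktepe et al., 2024). For greedy heuristics and branch-and-bound, the good parameter values can form a tiny interval (Gupta & Roughgarden, 2017; Balcan et al., 2018). Those algorithms depend discontinuously on their parameters, whereas the update studied here is smooth and noisy.

Softmax policy gradient converges on bandits with distinct means for every constant learning rate (Mei et al., 2024), but can take exponential time in MDPs (Li et al., 2021). Baselines and learning rates affect its tendency to commit to a poor action (Chung et al., 2021; Baudry et al., 2025). Lattimore (2026) and Jia & Ouyang (2026) analyze the role of the learning rate through diffusions. We use these noise effects to measure the hyperparameters. To our knowledge, earlier work does not prescribe the joint behavior of many configurations or bound the cost of adaptively tuning PPO from below.

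The form of our main statement follows Greenbaum et al. (1996), who showed that any nonincreasing convergence curve is possible for GMRES. Appendix B uses the classical scale function of a diffusion and the perturbed test function method (Kushner, 1984).

## 3 The Statistical Cost of Tuning PPO

We consider finite episodic MDPs with nonnegative rewards and state-dependent action sets, in which no state occurs twice in an episode. An MDP has *scale* $\kappa$ if every return lies in $[0,\kappa]$. We write $\bar V^\pi$ for the expected undiscounted return divided by $\kappa$.

Multiplying all rewards by $\kappa$ has the same effect on the policies as multiplying the actor learning rate by $\kappa$. Small $\kappa$ is therefore the small-step regime.

### 3.1 The Learning Curves of PPO

**Definition 3.1 (Tabular PPO).** A configuration is $\theta=(\eta,\beta,\lambda,\gamma)\in(0,\infty)\times(0,1]^3$. The agent keeps logits $\psi(s,a)$ and a critic $v(s)$, all initially zero, and plays $\pi(\cdot|s)=\mathrm{softmax}\,\psi(s,\cdot)$. After an episode $(s_h,a_h,r_h)_{h\le H}$ it computes the *targets*

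$$Y_H=r_H,\qquad Y_h=r_h+\gamma\big(\lambda Y_{h+1}+(1-\lambda)v(s_{h+1})\big)$$

and the advantages $\hat A_h=Y_h-v(s_h)$. It then updates

$$\psi(s_h,a)\leftarrow\psi(s_h,a)+\eta\hat A_h\big(\mathbf 1\{a=a_h\}-\pi(a|s_h)\big),\qquad v(s_h)\leftarrow v(s_h)+\beta\hat A_h .$$

The policy after $t$ episodes is $\pi_{\theta,t}$.

Here $\hat A_h$ is the generalized advantage estimate (GAE). The actor takes one gradient step on the PPO objective (Schulman et al., 2017), summed over the episode, so clipping is inactive. There is no entropy bonus. For $\lambda=\gamma=1$, the step is an unbiased policy gradient step.

Throughout, $\Theta$ is an arbitrary set of $M\ge2$ configurations.

**Theorem 3.2 (Any nondecreasing learning curves are possible).** *For each $\theta\in\Theta$, let $g_\theta:[0,1]\to[0,1]$ be continuous and nondecreasing with $g_\theta(0)=0$. Let $\delta\in(0,1)$. For every sufficiently small $\kappa$, there are an integer $n$ and an MDP of scale $\kappa$ with $\max_\pi\bar V^\pi\ge1-\delta$ such that, for every $\theta\in\Theta$,*

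$$\Pr\Big(\max_{0\le t\le n}\big|\bar V^{\pi_{\theta,t}}-g_\theta(t/n)\big|\le\delta\Big)\ge1-\delta .$$

The MDP is stationary and is never told $\theta$. The proof makes the agent measure its own hyperparameters, using three components.

1. In a *cell*, the agent faces a noisy near-tie, and the slightly worse action hides a reward. The probability of finding that reward depends on $\eta$ through the gradient noise and on $\beta$ through the baseline noise. Averaging many cells with two simpler components gives a signal $q(\theta)$ that identifies $\theta$.
2. At a *router*, the agent chooses between this signal and a constant. By learning which is larger, it steers itself into a part of the MDP reserved for $\theta$.
3. That part consists of *gates*, each of which is learned abruptly at a predictable time. Their sizes determine the curve.

### 3.2 The HPO Cost of PPO

An irregular landscape does not by itself give a lower bound, since early trajectories might reveal the best configuration. We next rule this out.

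**Definition 3.3 (Tuners).** In each of $T$ episodes, a tuner selects a PPO run, which acts and updates on its own episode. The tuner sees all trajectories and parameters, and finally outputs the policy of one run.

- A *grid tuner* has $I$ independent runs of each $\theta\in\Theta$. The case $I=1$ is the algorithm-agnostic HPO of Anonymous (2027).
- A *free tuner with cap $\bar\eta$* may start or copy runs without limit. Before each episode it may give the selected run any configuration with $\eta\le\bar\eta$, on or off the grid.

Free tuners include random search, Bayesian optimization, early stopping, schedules and population-based training. Let $\eta_{\min}$ and $\eta_{\max}$ be the extreme actor learning rates in $\Theta$.

**Theorem 3.4 (Tuning PPO costs a factor $M$).** *Fix $I\ge1$ and $\delta\in(0,1)$. For every sufficiently small $\kappa$, there are an integer $L$ and MDPs $(\mathcal M_\theta)_{\theta\in\Theta}$ of scale $\kappa$ with the following properties.*

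*(i) On $\mathcal M_\theta$, with probability at least $1-\delta$, we have $\bar V^{\pi_{\theta,t}}\ge1-\delta$ for all $L\le t\le ML$.*

*(ii) On $\mathcal M_\theta$ with $\theta$ uniformly random, the output of every grid tuner with budget $T$ satisfies*

$$\Pr(\bar V^{\hat\pi}>\delta)\le\frac{T}{ML}+\delta .$$

*(iii) For every free tuner with cap $\eta_{\max}$, the same probability is at most $\frac{\eta_{\max}}{\eta_{\min}}\cdot\frac{T}{ML}+\delta$.*

The constant in (ii) matches exhaustive search, which trains every configuration for $L$ episodes. Regret behaves similarly.

**Corollary 3.5 (Regret lower bound).** *On these MDPs with $T=ML$, the right configuration has expected normalized regret at most $(1+2\delta M)L$. Every grid tuner has expected normalized regret at least $(1/2-3\delta)ML$ on one of them.*

**Corollary 3.6 (One hyperparameter has unbounded cost).** *Fix $\beta,\lambda,\gamma$, numbers $0<a<b$, and $\delta\in(0,1/2)$. For every $C$, there are an integer $L$ and a finite family of MDPs with two properties. On each MDP, some constant $\eta\in[a,b]$ reaches $\bar V\ge1-\delta$ in $L$ episodes with probability at least $1-\delta$. Every free tuner with cap $b$ and budget $CL$ has $\Pr(\bar V^{\hat\pi}>\delta)\le2\delta$ on some MDP of the family.*

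## 4 Consequences for HPO-aware Evaluation

Anonymous (2027) defines the Effective Sample Complexity as $M\min_\theta T_\theta$, where $T_\theta$ is the number of episodes that $\theta$ needs to reach a given optimality gap.

**The multiplier cannot be reduced in the worst case.** It is tempting to count nearby configurations as one. Theorem 3.4 applies however close they are, so any such discount needs an assumption on the environment.

**Every table of sample complexities occurs.** Choose any $x_\theta\in(0,1/2]$ and put $g_\theta(x)=\min\{1,x/(2x_\theta)\}$. At normalized gap $1/2$, Theorem 3.2 gives $T_\theta=(1+O(\delta))x_\theta n$. The good configurations can thus form any subset of the grid, such as a checkerboard. The update rule guarantees neither unimodality in the learning rate nor weak interaction between hyperparameters.

**The metric depends on the grid.** By Corollary 3.6, no fixed number of values per hyperparameter competes with a continuous range. The estimate $\exp(m)$ describes a grid of fixed resolution and does not bound the cost of $m$ real hyperparameters.

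## 5 Conclusion and Discussion

Any difference between two PPO configurations, in the four hyperparameters considered here, can be amplified into unrelated learning curves. The worst-case cost of tuning this algorithm therefore equals that of tuning arbitrary agents. An explanation of why tuning is often easier in practice must use properties of the environments, or algorithmic features absent from Definition 3.1. Appendix G lists the limitations.

## A Dynamics at a Single State

**Conventions.** We divide rewards by $\kappa$ and multiply actor learning rates by $\kappa$. From now on, returns, targets and critic values lie in $[0,1]$. The symbol $\eta$ denotes the rescaled rate, and we assume $\eta\le1/4$.

The construction has a size parameter $N$, which tends to infinity after everything else is fixed. Constants in $O(\cdot)$ may depend on all other parameters. "With high probability" (w.h.p.) means with probability $1-o(1)$.

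The *output* of a visit to $s$ with target $Y$ is $\gamma(\lambda Y+(1-\lambda)v(s))$. The target at the preceding state is its own reward plus this output. Updates at a state depend only on the remainder of the episode. Hence a state together with its descendants, if they have no other entrance, evolves over its own visits as it would in isolation.

Fix a state and an action $\star$. Write $\pi_a$ for the action probabilities, and put

$$p=\pi_\star,\qquad w=p(1-p),\qquad D_a=\psi_\star-\psi_a,\qquad R=\frac{1-p}{p}=\sum_{a\ne\star}e^{-D_a}.$$

Let $\Delta$ denote the change at one visit. Let $\mathbb E_*$ denote expectation given the past and given that the episode reaches the state.

Suppose all actions other than $\star$ have the same conditional mean target, and that of $\star$ is larger by $g\in[-1,1]$. With $\mathbf 1_a$ the indicator that $a$ is drawn, $\Delta D_a=\eta\hat A(\mathbf 1_\star-\mathbf 1_a-p+\pi_a)$. Therefore

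$$\mathbb E_*\Delta D_a=\eta g\,p(1-p+\pi_a),\qquad w\le p(1-p+\pi_a)\le2w. \tag{1}$$

If $|\hat A|\le y$ and $\pi_a(1-\pi_a)\le w$, then

$$\mathbb E_*(\Delta D_a)^2\le\eta^2y^2\,\mathrm{Var}(\mathbf 1_\star-\mathbf 1_a)\le4\eta^2y^2w. \tag{2}$$

The condition on $\pi_a$ holds if there are two actions, or if $\pi_a\le p$.

**Lemma A.1.** *In this setting, suppose there are two actions or $p\ge1/2$. Then $\mathbb E_*\Delta R\le3\eta$. If $g\ge8\eta$, then $\mathbb E_*\Delta R\le-4\eta^2(1-p)^2$.*

*Proof.* We have $|\Delta D_a|\le2\eta$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$. By (1) and (2), $\mathbb E_*\Delta R\le Rw(2\eta+4\eta^2)$ always, and $\mathbb E_*\Delta R\le Rw(-\eta g+4\eta^2)$ when $g\ge0$. Finally, $Rw=(1-p)^2$. ∎

At a two-action state, the maximal inequality for nonnegative supermartingales now gives, for either choice of $\star$ and current odds $R_0$,

$$\Pr(R\text{ reaches }x\text{ within }u\text{ visits})\le(R_0+3\eta u)/x. \tag{3}$$

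A *gate* is a state with one *key* action $\star$ and $A$ *blank* actions. A blank ends the episode with reward zero.

**Lemma A.2.** *Suppose the key always has target $y\in(0,1]$.*

*(a) $R$ never increases, and its decrement $X=-\Delta R$ satisfies $\mathbb E_*X\le\eta y$. This holds even if the configuration changes between episodes.*

*(b) Starting from a time with odds $R_0$, after $u$ further visits $\mathbb E(1-p)^2\le2R_0/(\eta yu)$.*

*(c) Let $\sigma$ be the number of visits until $R\le\sqrt A$. If $16\eta\le\varepsilon\le1$, then as $A\to\infty$,*

$$\Pr\big(|\sigma\eta y/A-1|>\varepsilon\big)\le10\eta/\varepsilon^2+o(1).$$

*Before $\sigma$ we have $p\le A^{-1/2}$. After $\sigma+\lceil A^{2/3}\rceil$ visits, $p=1-o(1)$ w.h.p.*

*Proof.* The critic stays in $[0,y]$. Drawing the key gives $\Delta D_a=\eta(y-v)(1-p+\pi_a)$. Drawing a blank $a'$ gives $\Delta D_a=\eta v(p-\pi_a+\mathbf 1\{a=a'\})$. By induction, $\pi_a\le p$ and $\Delta D_a\ge0$ at all times.

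Combining $x-x^2/2\le1-e^{-x}\le x$ with (1) and (2) gives

$$(1-2\eta)\eta y(1-p)^2\le\mathbb E_*X\le\eta y. \tag{4}$$

This proves (a). Summing the lower bound and using the monotonicity of $p$ proves (b).

For (c), we have $X\le\eta yR$ on the key and $X\le2\eta y$ on a blank. Since $pR^2\le R\le A$, it follows that $\mathbb E_*X^2\le(A+4)\eta^2y^2$. The martingale $Z_u=\sum_{i\le u\wedge\sigma}(X_i-\mathbb E_*X_i)$ thus satisfies $\mathbb EZ_u^2\le2\eta A(A+4)$ for $u\le2A/(\eta y)$.

Put $u_\pm=\lfloor(1\pm\varepsilon)A/(\eta y)\rfloor$. If $\sigma\le u_-$, then (4) gives $Z_{u_-}\ge\varepsilon A-\sqrt A$. If $\sigma>u_+$, it gives

$$Z_{u_+}\le A-(1-2\eta)(1+\varepsilon)(1-o(1))A\le-\varepsilon A/2.$$

Chebyshev's inequality yields the stated probability. The last claim follows from (b) with $R_0\le\sqrt A$. ∎

## B Measuring the Learning Rates

Put $\ell=\log N$ and $d=c/\ell$, where $c>0$ is a constant. A *cell* consists of a two-action root and a gate.

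- Action 0 ends the episode with reward $1/2+d\pm1/4$, with a fair sign.
- Action 1 ends the episode with reward 1 with probability $1/2$. Otherwise it moves, with reward zero, to the gate.
- The gate has $N$ blanks. Its key pays 1 and ends the episode.

Define

$$\chi=\frac{\beta}{2-\beta},\qquad\alpha_+=\frac{16c}{\eta(1+4\chi)},\qquad\alpha_-=\frac{16c}{\eta(4+\chi)}.$$

Let $F(x)=(e^{\alpha_+x}-1)/\alpha_+$ for $x\ge0$, and $F(x)=(e^{\alpha_-x}-1)/\alpha_-$ for $x<0$. Put

$$Q_b=\frac{-F(-b)}{F(1)-F(-b)},\qquad Q=\lim_{b\to\infty}Q_b=\Big(1+\frac{1+4\chi}{4+\chi}(e^{\alpha_+}-1)\Big)^{-1}. \tag{5}$$

The numbers $Q_b$ increase with $b$.

**Lemma B.1.** *Let $k\ge6$ be an integer and $\eta\le\gamma\lambda/40$. Uniformly over $N^{k-3}\le u\le N^k$, the expected output of the $u$-th visit to the root is within $Q-Q_{k-4}+o(1)$ of $\gamma(1+\gamma Q)/2$.*

*Proof.* At the root, let $z=\psi_1-\psi_0$, $p=\pi_1$ and $x=v-1/2$. If action $a$ is drawn, then $\Delta z=2\eta(Y-v)(a-p)$. Hence $|\Delta z|\le2\eta$ and $\mathbb E_*|\Delta z|=O(w)$.

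The *sealed* cell is the same cell with a key that pays zero. Couple the two cells so that they agree until the key is first drawn. Steps 1 and 2 concern the sealed cell, where action 1 has a Bernoulli$(1/2)$ target. Direct calculation gives

$$\mathbb E_*\Delta z=-2\eta dw,\qquad\mathbb E_*(\Delta z)^2=4\eta^2w\Big(\frac{1-p}4+\frac p{16}+x^2+O(d)\Big), \tag{6}$$

$$x^2+\frac{\mathbb E_*\Delta(x^2)}{\beta(2-\beta)}=\chi\Big(\frac p4+\frac{1-p}{16}\Big)+O(d). \tag{7}$$

Fix $b\ge1$ and put $z^+=\ell-3\log\ell$. Let $\tau$ be the number of visits until $z$ leaves $(-b\ell,z^+)$.

**Step 1: Occupation bounds.** Let $G(z)=\exp(64cz/(\eta\ell))$. Whenever

$$\mathbb E_*\Delta z\ge-2\eta dw\quad\text{and}\quad\mathbb E_*(\Delta z)^2\ge\eta^2w/8, \tag{8}$$

Taylor expansion gives $\mathbb E_*\Delta G\ge(128c^2-o(1))Gw/\ell^2$. In the sealed cell, (8) always holds. Up to $\tau$, the function $G$ lies between two positive constants. Optional stopping gives $\mathbb E\sum_{u<\tau}w_u=O(\ell^2)$.

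Next take $f(z)=\log(1+e^z)$. Its second derivative is $w$, which changes by a bounded factor within one step. So $\mathbb E_*\Delta f\ge c_1w^2-2\eta dw$ for a constant $c_1>0$. Since $0\le f\le\ell+O(1)$ up to $\tau$, we obtain $\mathbb E\sum_{u<\tau}w_u^2=O(\ell)$.

Before $\tau$ we have $w\ge N^{-b}/4$, so $\mathbb E\tau=O(\ell^2N^b)$. Also $p=w(1+e^z)$. The probability of drawing the key by time $\tau$ is therefore at most

$$N^{-1}(1+e^{z^+})\,O(\ell^2)=O(1/\ell). \tag{9}$$

**Step 2: The exit probability.** Consider

$$U=F(z/\ell)+\frac{2\eta^2}{\beta(2-\beta)\ell^2}\,F''(z/\ell)\,w\,x^2,$$

with $F''(0)=\alpha_+$. Suppose first that $|z|>2\eta$, so that the step does not cross zero. Expand the first term using (6). The remainder is $O(w\ell^{-3})$.

In the second term, the expected absolute change of $F''(z/\ell)w$ is $O(w\,\mathbb E_*|\Delta z|)=O(w^2)$. The change of $x^2$ is given by (7). Together,

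$$\mathbb E_*\Delta U=\frac w{\ell^2}\big(-2\eta cF'+2\eta^2SF''\big)+O(w\ell^{-3}+w^2\ell^{-2}),$$

where the derivatives are evaluated at $z/\ell$ and

$$S=\frac{1-p}4+\frac p{16}+\chi\Big(\frac p4+\frac{1-p}{16}\Big).$$

For $z>0$ we have $S=(1+4\chi)/16+O(w)$, and for $z<0$ we have $S=(4+\chi)/16+O(w)$. Since $F''=\alpha_\pm F'$, the main term cancels on both sides. Thus

$$\mathbb E_*\Delta U=O(w\ell^{-3}+w^2\ell^{-2}).$$

This also holds for $|z|\le2\eta$. There $w$ is bounded below, and $\mathbb E_*\Delta U=O(\ell^{-2})$ because $F'$ is locally Lipschitz.

By Step 1, the errors up to $\tau$ sum to $O(1/\ell)$ in expectation. Hence $\mathbb EF(z_\tau/\ell)=o(1)$. The exit point $z_\tau/\ell$ is $1+o(1)$ or $-b+o(1)$, so the probability of exiting at the top is $Q_b+o(1)$.

**Step 3: Reaching the top leads to learning.** Return to the real cell, at a time when $z\in[z^+,z^++2\eta]$. Consider the next $u_0=\lceil N\ell^2\rceil$ visits, stopping early if $z\le\ell/2$ or $z\ge\ell+3\log\ell$.

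Condition (8) holds throughout. Indeed, the gate's output is nonnegative, and the noise of action 0 alone contributes $4\eta^2wp/16\ge\eta^2w/8$. So the stopped process $G(z)$ is a submartingale. It starts at $G(\ell)-o(1)$ and never exceeds $G(\ell)+o(1)$. Since $G(\ell)-G(\ell/2)$ is a positive constant, the lower stop has probability $o(1)$. By (3) with $R=e^z$, so does the upper stop.

Thus w.h.p. $z>\ell/2$ for all $u_0$ visits, and the gate receives at least $u_0/8\ge N\ell$ visits. By Lemma A.2(a,b), w.h.p. its key then has probability $1-o(1)$ forever.

From that point, the mean target of action 1 exceeds that of action 0 by at least $\gamma\lambda/4-d\ge8\eta$. By Lemma A.1, $e^{-z}$ is a supermartingale starting below $N^{-1/2}$. So w.h.p. $z\ge\ell/4$ forever.

Now fix a root visit $u$, and work on the event that it occurs at least $u_0$ visits after this point. Look at the preceding $u_1$ root visits, where $u_1\to\infty$ sufficiently slowly. W.h.p. they contain at least $u_1/8$ gate visits and no blank. The gate's critic is then $1-o(1)$. So, up to an event of probability $o(1)$ uniformly in $u$, the conditional mean root target at visit $u$ is $(1+\gamma)/2+o(1)$.

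**Step 4: The mean output.** Let $N^{k-3}/2\le u\le N^k$. First take $b=k-4$. W.h.p. $\tau+2u_0<u$. By (9) and Steps 2 and 3, the conditional mean target at visit $u$ is $(1+\gamma)/2+o(1)$ with probability at least $Q_{k-4}-o(1)$.

Next take $b=k+1$. By (3) with $R=e^{-z}$, w.h.p. the sealed cell does not reach $-b\ell$ within $N^k$ visits. By (9) and Step 2, the key has therefore not been drawn before visit $u$ with probability at least $1-Q-o(1)$. On that event the conditional mean target is $1/2+o(1)$.

These two events are disjoint for large $N$, so

$$|\mathbb EY_u-(1+\gamma Q)/2|\le Q-Q_{k-4}+o(1).$$

The critic before visit $u$ is $\sum_{1\le i<u}\beta(1-\beta)^{i-1}Y_{u-i}$. Its expectation obeys the same bound for $u\ge N^{k-3}$. The output is $\gamma$ times a convex combination of target and critic, which proves the lemma. ∎

## C Routing Each Configuration to Its Own Leaf

**The signal.** By (5), $1/Q-1$ has the form $a(e^{a'c}-1)$, where

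$$a=\frac{1+4\chi}{4+\chi},\qquad a'=\frac{16}{\eta(1+4\chi)}.$$

The pair $(a,a')$ determines $(\eta,\beta)$. Distinct pairs $(\eta,\beta)$ thus give distinct analytic functions of $c$, and all but countably many $c$ separate the pairs occurring in $\Theta$. The numbers $Q$ and $Q_b$ depend on $c$ and $\eta$ only through $c/\eta$. We take $c=\kappa c_0$ for a fixed separating $c_0$, so that they do not depend on $\kappa$.

The vectors $(\gamma,\ \gamma\lambda,\ \gamma(1+\gamma Q)/2)$ are now distinct on $\Theta$. Choose positive weights $\omega_1,\omega_2,\omega_3$ with sum one such that

$$q(\theta)=\omega_1\gamma+\omega_2\gamma\lambda+\omega_3\gamma(1+\gamma Q)/2$$

is injective. Number the configurations so that $q_1<\dots<q_M$. Put $\bar q_i=(q_i+q_{i+1})/2$ and $\xi=\min_i(q_{i+1}-q_i)/2$.

**The constants.** Given $\varepsilon\in(0,1/12]$, make the following choices in order.

1. Choose $k\ge6$ with $Q-Q_{k-4}\le\xi/8$ for all configurations.
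2. Put $\rho_i=\varepsilon(\xi/8)^i$. Then $\sum_{i\ge0}\rho_i\le2\varepsilon$ and $\sum_{i'>i}\rho_{i'}\le\rho_i\xi/7$.
3. Choose $K$ with $(\gamma\lambda)^K\le\rho_M$ for all configurations having $\gamma\lambda<1$.
4. Take $\kappa$ small enough that $\eta\le\min\{\rho_M/2,\gamma\lambda/40\}$ for all configurations. In particular, $16\eta\le\varepsilon$.

Finally, put $n=N^k$.

**The MDP.** It has four kinds of component. Rewards not mentioned are zero.

- The *probe* is a transition distribution. With probability $\omega_1$ it leads to a fixed one-action state that pays 1 and ends the episode. With probability $\omega_2$ it leads to a uniformly random one of $nN$ further such states. With probability $\omega_3$ it leads to a uniformly random one of $N$ cells.
- A *corridor* has $K$ layers of $nN$ one-action states. An episode crosses it through a uniformly random state of each layer.
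- *Router* $i\in\{1,\dots,M-1\}$ has two actions. With probability $\rho_i$, *stop* ends the episode with reward $\bar q_i$. Otherwise it leads through a corridor to leaf $i$. With probability $\rho_i$, *go* leads to the probe. Otherwise it leads through a corridor to router $i+1$, or to leaf $M$ if $i=M-1$.
- The $M$ *leaves* are disjoint sub-MDPs with returns in $[0,1]$, specified later. Each is entered through gates with $\Omega(n)$ blanks.

An episode starts at the probe with probability $\rho_0$, and otherwise at router 1. Under any policy it reaches a leaf with probability at least $1-2\varepsilon$.

**Lemma C.1 (Routing).** *Run configuration $j$ for $n$ episodes. W.h.p.:*

*(a) no key is drawn in any leaf other than $j$;*

*(b) for all $nN^{-1/4}\le t\le n$, the policy after $t$ episodes enters leaf $j$ with probability at least $1-2\varepsilon-o(1)$.*

*Proof.* Put $t_0=n/N$.

**Step 1: The probe reports $q_j$.** Let $\hat q_t$ be the conditional mean output of the probe at the start of episode $t$. We claim that w.h.p.

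$$|\hat q_t-q_j|\le\xi/4\qquad\text{for all }t_0\le t\le n. \tag{10}$$

By Chernoff's bound, episodes starting at the probe give its fixed state and every cell at least $N^{k-3}$ visits before $t_0$, w.h.p. The fixed state then has output $\gamma-o(1)$. In the second component, at most a fraction $1/N$ of the states has been visited. Its mean output is therefore $\gamma\lambda+O(1/N)$.

For the third component, generate the histories of the cells independently in advance. Independently generate the sequence of cell indices, and condition on it. Consider any prefix of length less than $n$ in which each index occurs at least $N^{k-3}$ times. After this prefix, the conditional mean output is an average of $N$ independent variables in $[0,1]$. By Lemma B.1, each has expectation within $\xi/8+o(1)$ of $\gamma(1+\gamma Q)/2$. Hoeffding's inequality bounds the probability of a deviation $N^{-1/4}$ by $2e^{-2\sqrt N}$. A union bound over prefixes proves (10).

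**Step 2: The correct action has the larger target.** At router $i\le\min\{j,M-1\}$, call *go* correct if $i<j$, and *stop* correct if $i=j$.

Call episode $t$ *regular* if the inequality in (10) has held at all times in $[t_0,t]$, and no key of another leaf was drawn before $t$. Regularity is known at the start of the episode, and the regular episodes form an initial segment. In a regular episode the entrance gates of the other leaves are still uniform, so those leaves have value $O(1/n)$.

Consider a regular episode $t\ge t_0$. The branches of probability $\rho_i$ favor the correct action by at least $3\rho_i\xi/4$. The correct action's corridor contributes a nonnegative amount. We bound the contribution of the wrong action's corridor in two cases.

- If $\gamma\lambda<1$, then with probability at least $1-K/N$ all states crossed are new and have critic zero. The contribution is at most $(\gamma\lambda)^K+K/N$.
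- If $\gamma\lambda=1$, then targets are actual returns. The contribution is at most $\sum_{i'>i}\rho_{i'}+O(1/n)$.

Both bounds are at most $\rho_i\xi/7+o(1)$. The correct action therefore leads by at least $\rho_i\xi/2\ge4\rho_M\ge8\eta$.

**Step 3: Wrong turns are rare.** Let $p_i$ be the probability of the correct action, and $R_i$ the odds against it. By Lemma A.1, $\mathbb ER_i\le1+3\eta t_0$ at time $t_0$. The second part of that lemma then gives

$$\mathbb E\sum_{\substack{t_0\le t\le n\\ t\text{ regular}}}\mathbf 1\{\text{episode }t\text{ visits router }i\}\,(1-p_i)^2=O(n/N). \tag{11}$$

By Cauchy–Schwarz, these episodes contain $O(n/\sqrt N)$ wrong turns in expectation. Including the first $t_0$ episodes, the expected number of regular episodes entering another leaf is $o(n)$. Each draws a key there with probability $O(1/n)$. Together with (10), this shows that w.h.p. all episodes are regular and (a) holds.

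**Step 4: The routers stay correct.** Put $t_1=nN^{-1/4}$. By Step 3, w.h.p. at least $t_1/2$ episodes in $[t_0,t_1]$ reach leaf $j$, and so visit every router on its path. By Markov's inequality, w.h.p. the sum in (11) is at most $nN^{-3/4}$. Hence $(1-p_i)^2\le2N^{-1/2}$ at some time in $[t_0,t_1]$.

From the first such time until regularity ends, $R_i$ is a nonnegative supermartingale starting at $O(N^{-1/4})$. W.h.p. it stays below $N^{-1/8}$. This proves (b). ∎

By Azuma's inequality, w.h.p. and uniformly in $t\le n$, leaf $j$ receives between $(1-2\varepsilon)t-o(n)$ and $t$ of the first $t$ episodes. If it has $J$ equally likely entrances, each receives a fraction $1/J$ of these visits, up to an error $o(n)$.

## D Proof of Theorem 3.2

*Proof.* Extend each $g_\theta$ by constants outside $[0,1]$, and fix an integer $J$.

**Step 1: The leaves.** For a configuration $\theta$ and $1\le i\le J$, let $x_i$ be the first point at which $g_\theta$ reaches $i/J$. Put $x_i=2$ if there is none. Continuity gives $x_i>0$.

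The leaf of $\theta$ consists of $J$ equally likely gates. Gate $i$ has $\lceil\eta x_in/J\rceil$ blanks, where $\eta$ is the actor rate of $\theta$. Its key pays 1 and ends the episode. The optimal value of the MDP is at least $1-2\varepsilon$.

**Step 2: The gates open on schedule.** Run $\theta$. With probability at least $1-10J\eta/\varepsilon^2-o(1)$, the conclusions of Appendix C hold, and so do those of Lemma A.2(c) for all $J$ gates. Gate $i$ then opens after between $(1-\varepsilon)x_in/J$ and $(1+\varepsilon)x_in/J+o(n)$ visits.

At time $t=xn$, its key consequently has probability $1-o(1)$ if $x_i\le x-4\varepsilon$. It has probability $o(1)$ if $x_i>x+4\varepsilon$.

**Step 3: The value.** For $x'<2$, the number of indices with $x_i\le x'$ is $\lfloor Jg_\theta(x')\rfloor$. Uniformly in $t=xn\le n$, it follows that

$$(1-2\varepsilon)\big(g_\theta(x-4\varepsilon)-1/J\big)-o(1)\le\bar V^{\pi_{\theta,t}}\le g_\theta(x+4\varepsilon)+2\varepsilon+o(1).$$

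The upper bound uses Lemma C.1(a). The lower bound uses Lemma C.1(b) when $x>4\varepsilon$, and is trivial otherwise.

By uniform continuity, small $\varepsilon$ and large $J$ bring both bounds within $\delta/2+o(1)$ of $g_\theta(x)$, for every $\theta$. Require also $2\varepsilon\le\delta$. Then take $\kappa$ small enough that $10J\eta_{\max}/\varepsilon^2\le\delta/2$, and finally take $N$ large. ∎

## E Proof of Theorem 3.4

*Proof.* Put $\varepsilon=\delta/24$ and $L=\lfloor n/M\rfloor$. Take $\kappa$ small enough that also $10IM\eta_{\max}/\varepsilon^2\le\delta/4$. We may assume $T\le ML$, since the bounds are trivial otherwise.

**Step 1: A hard family.** Let $\eta_j$ be the actor rate of configuration $j$. Leaf $j$ starts with an *outer* gate having $A_j=\lceil(1-5\varepsilon)\eta_j\varepsilon L\rceil$ blanks. Its key pays $\varepsilon$ and leads to an *inner* gate with $B=\lceil n^{3/4}\rceil$ blanks, after which the episode ends.

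In the reference MDP $\mathcal M_0$, every inner key pays zero. The MDP $\mathcal M_j$ differs only in that the inner key of leaf $j$ pays $1-\varepsilon$. Any interaction with $\mathcal M_j$ can be coupled with one on $\mathcal M_0$ until that key is drawn.

**Step 2: A single run on $\mathcal M_0$.** Here the inner gates stay uniform with critic zero, so every outer key has target exactly $\varepsilon$. Run configuration $j$. By Lemma A.2(c), with probability at least $1-10\eta_j/\varepsilon^2-o(1)$, its outer gate satisfies

$$(1-6\varepsilon)L\le\sigma\le(1-4\varepsilon)L. \tag{12}$$

Put $\sigma'=\sigma+\lceil A_j^{2/3}\rceil$. During the first $\min\{\sigma',n\}$ visits to this gate, the outer key is drawn at most $n/\sqrt{A_j}+\lceil A_j^{2/3}\rceil=O(n^{2/3})$ times in expectation. This is $o(B)$, so w.h.p. the inner key is not drawn during these visits.

Call the run *typical* if, within $n$ episodes, it draws no inner key of another leaf, and draws its own only after $(1-6\varepsilon)L$ episodes. By the above and Lemma C.1(a), a run is typical with probability at least $1-10\eta_j/\varepsilon^2-o(1)$.

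**Step 3: The right configuration succeeds.** Run $j$ on $\mathcal M_j$. By the coupling and Step 2, with the same probability bound, (12) holds and the outer key has probability $1-o(1)$ after $\sigma'$ visits.

The outer key's target is always at least $\varepsilon\ge8\eta_j$. By Lemma A.1, its odds $R$ form a supermartingale until $p<1/2$. So w.h.p. it keeps probability $1-o(1)$ thereafter.

Within $O(n^{7/8})$ further visits to the leaf, the inner gate receives $n^{7/8}$ visits w.h.p. By Lemma A.2(a,b), its key then also keeps probability $1-o(1)$. All this takes at most $(1-4\varepsilon)L+o(n)$ visits, and the leaf receives at least $(1-2\varepsilon)L-o(n)$ by episode $L$. By Lemma C.1(b), the value is at least $1-2\varepsilon-o(1)$ at all times in $[L,n]$. This proves (i).

**Step 4: Success requires the inner key.** Run a tuner on $\mathcal M_0$, and let $\mathcal S$ be the set of leaves whose inner key is drawn. If $j\notin\mathcal S$, the coupled interaction on $\mathcal M_j$ is identical. Every policy the tuner holds is then uniform at the inner gate of leaf $j$, and has value at most $2\varepsilon+\varepsilon+1/B\le\delta$. Averaging over $j$ gives

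$$\Pr(\bar V^{\hat\pi}>\delta)\le\mathbb E|\mathcal S|/M. \tag{13}$$

**Step 5: Grid tuners.** Generate the first $n$ episodes of all $IM$ runs in advance. They are all typical with probability at least $1-\delta/4-o(1)$. On this event, each element of $\mathcal S$ requires a different run to receive at least $(1-6\varepsilon)L$ episodes. Thus

$$\frac{\mathbb E|\mathcal S|}{M}\le\frac{T}{(1-6\varepsilon)ML}+\frac\delta4+o(1).$$

Since $(1-6\varepsilon)^{-1}\le1+\delta/2$, this and (13) prove (ii).

**Step 6: Free tuners.** Call leaf $j$ *opened* if its outer gate reaches $R\le\sqrt{A_j}$ in some run on $\mathcal M_0$. By Lemma A.2(a), all decrements of $R$ are nonnegative. Trace that run back through any copies. This shows that the decrements at the gate, summed over all $T$ episodes, total at least

$$A_j-\sqrt{A_j}\ge(1-6\varepsilon)\eta_{\min}\varepsilon L.$$

Each episode visits at most one outer gate, with expected decrement at most $\eta_{\max}\varepsilon$. The expected number of opened leaves is therefore at most

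$$\frac{\eta_{\max}}{\eta_{\min}}\cdot\frac{T}{(1-6\varepsilon)L}.$$

An episode draws the inner key of an unopened leaf with probability $O(n^{-1/2}/B)$. Such draws add only $o(1)$ to $\mathbb E|\mathcal S|$. We may assume $\eta_{\max}T\le\eta_{\min}ML$, since (iii) is trivial otherwise. Then (13) proves (iii). ∎

## F Proofs of Corollaries 3.5 and 3.6

*Proof of Corollary 3.5.* By Theorem 3.4(i), the right configuration has expected gap at most $2\delta$ in every episode after the first $L$. This gives the upper bound.

The policy that a tuner executes in episode $t+1$ is a valid output at budget $t$. By (ii), its expected value, averaged over the family, is at most $t/(ML)+2\delta$. The optimal value is at least $1-\delta$. Summing the gaps over $0\le t<ML$ gives the lower bound. ∎

*Proof of Corollary 3.6.* Choose $M\ge\max\{2,2C/\delta\}$ distinct learning rates in $[\max\{a,b/2\},b]$, including $b$. Then $\eta_{\max}/\eta_{\min}\le2$. Apply Theorem 3.4(i) and (iii). The average success probability is at most $2C/M+\delta\le2\delta$. ∎

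## G Scope and Limitations

The results are worst-case statements about tabular PPO with one plain gradient step per episode. They do not cover entropy bonuses, Adam, multiple epochs, or the advantage normalization used in GRPO. The MDPs have very large state and action sets, and no useful bound on their size is claimed. The admissible reward scale depends on the grid and the accuracy, and in Theorem 3.2 on the curves. Finally, the lower bounds apply to tuners that act through PPO runs without sharing episodes between them. They do not assert that these MDPs are hard for every RL algorithm.
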